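# The Cost of Eliminating Outcome Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Modal Defeasible Logic of Governatori, Olivieri, Scannapieco, Rotolo and Cristani, preferences take two forms: chains of alternatives inside a rule, and priorities between rules. We ask how much a theory must grow when its chains are removed. With priorities counted in the size, every theory of size $m$ has a chain-free equivalent of size $O(m^{3/2})$. We prove, with no complexity assumption, that size $m^{3/2-o(1)}$ can be necessary if the conclusions must agree whenever facts are added. The hard theories have premises that remain undecided until a fact settles them. The bound arises for each of desires, goals and obligations, and for goals it also applies to normal logic programs under the well-founded semantics. Intentions behave differently. On a restricted class of theories, which includes the hard ones for desires and goals, intentions and social intentions can be preserved under added facts at size $O(m\log^3 m)$.

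## 1 Introduction and motivation

The problem studied in this paper is how much the description of an agent gains from listing a plan A, a plan B and further alternatives in a single rule.

Governatori et al. (2016) derive desires, goals, intentions and social intentions from rules whose heads are chains $c_1\odot\cdots\odot c_n$. Obligation rules use chains for reparations, and a superiority relation settles disputes between rules. The authors credit chains with an economy: without them, they observe, each element of a chain would need a rule of its own.

That observation concerns a chain in isolation. When chains meet, a single priority between two rules settles every dispute between their heads. This raises two questions.

**Question 1: The cost of removing chains.** How large must a chain-free theory be if it is to react to new facts as the original theory does? The replacement may use new atoms, rules and priorities in any way.

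**Question 2: The attitudes responsible for the cost.** One chain serves four attitudes. Are all four equally expensive to reproduce without it?

Let $S$ count the rules and literal occurrences of a theory, and let $P\ge1$ count its priorities. Our answers are as follows.

- Chains can always be removed at size $O(S\sqrt P)$ (Theorem 2).
- For fixed $\varepsilon>0$ and $S^\varepsilon\le P\le S^2$, some theories require size $S^{1-o(1)}\sqrt P$ (Theorem 3 and Corollary 4). These theories have premises left undecided by loops. The bound applies to any replacement that preserves beliefs, both kinds of intention, and one chosen mode among desire, goal and obligation.
- For goals, the bound also holds against well-founded logic programs (Theorem 5).
- Call a theory *plain* if it has acyclic priorities, no obligation rules, no modal literals, and no atom in the heads of both a belief rule and an outcome rule. For plain theories, near-linear size suffices to preserve beliefs, obligations and both kinds of intention when literals and obligations are added as facts (Theorem 6). The hard theories for desires and goals are plain.

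The lower bounds follow from a theorem on monotone systems with nested fixpoints (Theorem 7). All results concern the size of theories. We work from the proof conditions of the logic and do not use its published algorithms.

## 2 The intuition underneath the bounds

Suppose that Alice plans her weekend with two rules, where $t>s$:

$$t:\ \mathit{sunny}\Rightarrow_{\mathsf U}\mathit{swim}\odot\mathit{hike}\odot\mathit{cycle},\qquad s:\ \mathit{tired}\Rightarrow_{\mathsf U}\neg\mathit{cycle}\odot\neg\mathit{hike}\odot\neg\mathit{swim}.$$

If we split each rule into three, the one priority becomes three. With $n$ rules on each side and chains of length $L$, we may go from $n^2$ priorities to $n^2L$. We shall show that this copying is essentially unavoidable.

**Desires, goals and obligations.** Alice desires not to hike when an applicable rule says so and all stronger rules for hiking are discarded. Each pair of a rule and an activity thus names a set of premises that must fail together. These sets are the intersections of two families. The theory states only the two families, whereas a chain-free theory must, in effect, spell out the intersections. Goals and obligations can be made to test the same sets.

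**Open premises.** Alice may not know the weather until it is reported. The rules $x\Rightarrow x$ and $\neg x\Rightarrow\neg x$ express this, since they leave $x$ undecided until a fact is added. A faithful replacement cannot detect that a report is missing. Its reasoning is therefore monotone in the reports, which is what makes an unconditional lower bound possible.

**Intentions.** Once Alice knows which activities are feasible, each rule supports an intention only for its first feasible one. A priority then matters for at most one literal, and it suffices to route it to that literal.

## 3 Logic

We restate the logic of Governatori et al. (2016, Definitions 1–14) in three-valued form.

**Definition 1 (Theory).** The modes are $\mathsf B,\mathsf O,\mathsf D,\mathsf G,\mathsf I,\mathsf{SI}$, for belief, obligation, desire, goal, intention and social intention. The conflicts are $\mathsf B\rhd\mathsf I$, $\mathsf B\rhd\mathsf{SI}$ and $\mathsf O\rhd\mathsf{SI}$. We write $Y\unrhd X$ if $Y\rhd X$ or $Y=X$.

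The complement of a literal $l$ is ${\sim}l$. Modal literals have the form $Xl$ or $\neg Xl$ with $X\neq\mathsf B$, and $\mathsf Bl$ stands for $l$.

A theory $D=(F,R,>)$ consists of finite sets of facts, rules, and priorities between rules. Facts, and the premises $A(r)$ of a rule $r$, are literals or modal literals. The head of a belief rule ($\Rightarrow$) is a literal. The head of an obligation rule ($\Rightarrow_{\mathsf O}$) or outcome rule ($\Rightarrow_{\mathsf U}$) is a chain of distinct literals. We write $R[q]$ for the rules whose head contains $q$. A theory is *chain-free* if every head is a single literal.

The *status* $\partial_Xq$ is $1$ if $+\partial_Xq$ is derivable, $0$ if $-\partial_Xq$ is derivable, and $\bot$ (undecided) otherwise. Formulas are evaluated in strong Kleene logic: $\wedge$ and $\vee$ are minimum and maximum for $0<\bot<1$, and $\neg$ exchanges $0$ and $1$. Premises $Xl$ and $\neg Xl$ have values $\partial_Xl$ and $\neg\partial_Xl$, and $\mathrm{body}(r)$ is the conjunction of the premises of $r$.

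**Definition 2 (Applicability).** Let $r\in R[q]$. We define $\mathrm{app}_X(r,q)$ as follows.

1. For a belief rule, $\mathrm{app}_{\mathsf B}(r,q)=\mathrm{body}(r)$. If $A(r)$ is non-empty and has no modal literal, the rule converts: $\mathrm{app}_X(r,q)=\bigwedge_{a\in A(r)}\partial_Xa$ for $X\ne\mathsf B$.
2. For an obligation rule with $X=\mathsf O$, or an outcome rule with $X\in\{\mathsf D,\mathsf G,\mathsf I,\mathsf{SI}\}$,
$$\mathrm{app}_X(r,q)=\mathrm{body}(r)\wedge\bigwedge_{c\text{ before }q\text{ in }r}\mathrm{pass}_X(c),$$
where
$$\mathrm{pass}_{\mathsf O}(c)=\partial_{\mathsf O}c\wedge\neg\partial_{\mathsf B}c,\qquad \mathrm{pass}_{\mathsf D}(c)=1,\qquad \mathrm{pass}_{\mathsf G}(c)=\neg\partial_{\mathsf G}c,$$
$$\mathrm{pass}_{\mathsf I}(c)=\partial_{\mathsf B}{\sim}c\wedge\neg\partial_{\mathsf I}c,\qquad \mathrm{pass}_{\mathsf{SI}}(c)=(\partial_{\mathsf B}{\sim}c\vee\partial_{\mathsf O}{\sim}c)\wedge\neg\partial_{\mathsf{SI}}c.$$
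3. In every other case, $\mathrm{app}_X(r,q)=0$.

The rule is *applicable* when this value is $1$ and *discarded* when it is $0$.

**Definition 3 (Provability).** If $Xq\in F$, then $\partial_Xq=1$. Otherwise $\partial_Xq=0$ if $\neg Xq\in F$, or if $X\ne\mathsf D$ and $Y{\sim}q\in F$ for some $Y\unrhd X$. In the remaining cases,

$$\partial_{\mathsf D}q=\bigvee_{r\in R[q]}\Big(\mathrm{app}_{\mathsf D}(r,q)\wedge\bigwedge_{s\in R[{\sim}q],\ s>r}\neg\mathrm{app}_{\mathsf D}(s,{\sim}q)\Big),\tag{1}$$

and for $X\neq\mathsf D$,

$$\partial_Xq=\Big(\bigvee_{r\in R[q]}\mathrm{app}_X(r,q)\Big)\wedge\bigwedge_{\substack{s\in R[{\sim}q]\\ Y\unrhd X}}\Big(\neg\mathrm{app}_Y(s,{\sim}q)\vee\bigvee_{\substack{t\in R[q]\\ t>s}}\mathrm{app}_Y(t,q)\vee\bigvee_{\substack{t\in R[q]\\ T\rhd Y}}\mathrm{app}_T(t,q)\Big).\tag{2}$$

The statuses are the least fixpoint of these equations, reached by iteration from $\bot$.

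The negative conditions are thus the strong negations of the positive ones, as the source prescribes. We have fixed two points of interpretation. Since no mode conflicts with $\mathsf G$, a goal chain advances when its current element is refuted, as in the source's examples. A priority compares rules used for the same mode, directly or by conversion, as in the table of its Appendix A.

## 4 Succinctness results

### 4.1 Notation for the transformations

**Definition 4 (Size).** Let $S(D)$ be the number of rules plus the number of literal occurrences, and let $P(D)$ be the number of priorities. The size of $D$ is $\|D\|=S(D)+P(D)$.

The source measures a theory by $S$ alone. We include $P$ because priorities must be written down too, and can encode rules.

The next notion follows the simulations of Maher (2012).

**Definition 5 (Preservation).** An *addition* for $D$ and $D'$ is a theory $E$ with new rule labels and with no atom that occurs in $D'$ but not in $D$. Write $D+E$ for the componentwise union. We say that $D'$ *preserves* mode $X$ under a class of additions if, for every $E$ in the class, every literal over the atoms of $D+E$ has the same status for $X$ in $D+E$ and in $D'+E$.

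### 4.2 Transformations

Both of our transformations use the following constructions. All proofs are given in Appendices A–C.

**Lemma 1.** The following can be built from facts and chain-free rules, using fresh atoms and no priorities.

1. Given an acyclic circuit over $\wedge,\vee,\neg,0,1$ whose inputs are statuses, an atom for each gate whose belief status is the Kleene value of that gate. The size is constant per gate.
2. Given a literal $q$ and atoms $a^X$ for some modes $X\ne\mathsf B$, a *switch* for $q$. This is a belief rule $r$ with head $q$ such that $\mathrm{app}_X(r,q)=\partial_{\mathsf B}a^X$ for those modes, and $\mathrm{app}_X(r,q)=0$ for all others. The size is constant.

**Theorem 2.** For every theory $D$ there is a chain-free theory of size $O\big(S(D)(1+\sqrt{P(D)})\big)$ that preserves all modes under all additions. In particular, its size is $O(\|D\|^{3/2})$.

### 4.3 Lower bounds

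Fix sets $V_1,\dots,V_n$ and $H_1,\dots,H_L$, all contained in $[n]=\{1,\dots,n\}$. We define two theories without facts. Both contain the rules

$$x_a\Rightarrow x_a,\qquad \neg x_a\Rightarrow\neg x_a\qquad(a\in[n]),$$

and in both the priorities are $t_a>s_i$ for $a\in V_i$. Superiority is therefore acyclic and transitive.

The remaining rules of $D_{\mathsf U}$, for $a,i\in[n]$ and $j\in[L]$, are

$$t_a:\ \neg x_a\Rightarrow_{\mathsf U}\bigodot_{j:\,a\in H_j}q_j,\qquad s_i:\ \Rightarrow_{\mathsf U}\neg q_1\odot\cdots\odot\neg q_L,\qquad r_j:\ \Rightarrow_{\mathsf U}q_j\odot p.$$

A rule $t_a$ whose head would be empty is omitted. This theory is plain.

The remaining rules of $D_{\mathsf O}$ are

$$t_a:\ x_a\Rightarrow_{\mathsf O}C_a,\qquad s_i:\ \Rightarrow_{\mathsf O}\neg q_L\odot\cdots\odot\neg q_1,\qquad r_j:\ \neg\mathsf Oq_j\Rightarrow_{\mathsf O}\neg p_j.$$

Here $C_a$ is the chain $q_1\odot p_1\odot\cdots\odot q_L\odot p_L$ with $q_j$ deleted whenever $a\notin H_j$.

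Both theories have $S\le15nL$ and $P\le n^2$. For $Z\subseteq[n]$, we write $D+Z$ for $D$ with the facts $x_a$, $a\in Z$, added.

**Theorem 3.** For every $c\geq1$ there is a constant $\gamma$ with the following property. For all sufficiently large $n$ and all $1\le L\le n^c$, the sets $V_i,H_j$ can be chosen so that the statement below holds for each pair
$$(D,X)\in\{(D_{\mathsf U},\mathsf D),\ (D_{\mathsf U},\mathsf G),\ (D_{\mathsf O},\mathsf O)\}.$$
Every chain-free theory that preserves the modes $\mathsf B,\mathsf I,\mathsf{SI}$ and $X$ of $D$ under the additions $Z\subseteq[n]$ has size at least

$$n^2L\,\exp\big(-\gamma\sqrt{\ln n\,\ln\ln n}\big).\tag{3}$$

**Corollary 4.** Fix $\varepsilon>0$ and let $S^\varepsilon\le P\le S^2$. Over theories with $S(D)\le S$ and $P(D)\le P$, the worst-case size of a smallest chain-free theory preserving all modes under added facts is $S^{1-o(1)}\sqrt P$. Over theories of size at most $m$, it is $m^{3/2-o(1)}$.

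A target language that can detect unfounded loops does not help.

**Theorem 5.** Let $D_{\mathsf U}$ be as in Theorem 3. Let $\Pi$ be a propositional normal program with no $x_a$ in a head, and put
$$\Pi_Z=\Pi\cup\{x_a\leftarrow\ :a\in Z\}\cup\{x_a\leftarrow\mathit{not}\ x_a:a\notin Z\}.$$
Suppose that, for all $Z$, the atom $p$ is true in the well-founded model of $\Pi_Z$ exactly when $D_{\mathsf U}+Z\vdash+\partial_{\mathsf G}p$. Then the number of atom occurrences in $\Pi$ is at least (3), for a suitable $\gamma$ depending only on $c$.

### 4.4 Intentions

**Theorem 6.** For every plain theory of size $m\ge2$ there is a chain-free theory of size $O(m\log^3m)$ that preserves $\mathsf B,\mathsf O,\mathsf I$ and $\mathsf{SI}$ under the addition of facts of the forms $l$ and $\mathsf Ol$.

On plain theories, then, asking also for desires or for goals raises the exponent from $1$ to $3/2$.

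Some restriction is needed in Theorem 6. Adding the single rule $\mathsf Gp\Rightarrow_{\mathsf U}p'$ to $D_{\mathsf U}$ gives $\partial_{\mathsf I}p'=\partial_{\mathsf G}p$. The proof of Theorem 3 then applies to any chain-free theory that preserves $\mathsf B,\mathsf I$ and $\mathsf{SI}$.

## 5 Summary and Related Work

We have determined the worst-case cost of removing chains up to a subpolynomial factor. The cost comes from combining the two preference mechanisms: without priorities, Theorem 2 gives linear size. In plain theories, desires and goals incur this cost and intentions do not.

The lower bounds have limits. The sets $V_i,H_j$ are obtained by a probabilistic argument. The open premises are also essential to the proof. Without them, a chain-free theory could evaluate any Boolean circuit in the facts, by Lemma 1. For $L=n$, the function used in Appendix C has such circuits of size $O(n^{2.81})$, by the matrix multiplication of Strassen (1969). We claim no lower bound for theories in which all premises are decided.

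Chains of obligations originate with Governatori and Rotolo (2006), and Governatori et al. (2013) develop them together with chains of permissions. We know of no earlier superlinear lower bound for their removal. Antoniou et al. (2001) study the elimination of other features of Defeasible Logic, including superiority. Maher (2012) compares defeasible logics by polynomial simulations under additions. We adopt his notion and determine the degree of the polynomial for chains.

Ikenmeyer et al. (2019) show that undecided inputs turn monotone circuit lower bounds into lower bounds for Kleene evaluation. We use that idea. They apply it to matrix multiplication, through the cubic monotone bound of Paterson (1975) and Mehlhorn and Galil (1976). There, both matrices are inputs and there are $n^2$ outputs. The monotone bounds of Choudhury et al. (2026) for orthogonal vectors likewise take the vectors as inputs. In our setting both matrices belong to the theory, and a replacement may preprocess them freely. There are only $n$ inputs and one output, and the replacement may be cyclic.

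Nechiporuk (1969) proved that disjunctions with small overlaps cannot share much work when each is a separate output. Theorem 7 is a single-output counterpart. Its proof uses the approximation method of Razborov (1985), a probabilistic closure in the style of Rossman (2014) and Cavalar et al. (2022), and the choice of a spread subfamily as in Alweiss et al. (2021). Two further steps are needed here. We charge many gates to each term of the function, and we count all fixpoint iterates of a gate together. The estimate in Theorem 2 is the familiar bound on the number of triangles in a sparse graph (Itai and Rodeh 1978).

## Appendix A Proofs of the upper bounds

We use two standard properties of finite monotone systems of equations (Bekić 1984). Unknowns defined acyclically from the others may be replaced by their definitions. Any unknowns may be replaced by their values in the least fixpoint. Neither operation changes the least fixpoint on the remaining unknowns.

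**Proof of Lemma 1.** No fresh atom has a rule for its complement. Unless a fact intervenes, its status is therefore the disjunction of the applicability values of its rules.

For part 1, define the atom $a$ of a gate as follows, where $a_1,a_2$ are the atoms of its arguments.

- For an input $\partial_Xl$, use $Xl\Rightarrow a$.
- For $1$, use $\Rightarrow a$. For $0$, use no rule.
- For a conjunction, use $a_1,a_2\Rightarrow a$.
- For a disjunction, use $a_1\Rightarrow a$ and $a_2\Rightarrow a$.
- For a negation, use $a_1\Rightarrow_{\mathsf O}a'$ and $\neg\mathsf Oa'\Rightarrow a$, with $a'$ fresh.

For part 2, take a fresh atom $z$ and a fresh $z^X$ for each given mode $X$. Add $a^X\Rightarrow_{\mathsf O}z^X$ if $X=\mathsf O$, and $a^X\Rightarrow_{\mathsf U}z^X$ otherwise. Add the facts $\neg Yz^X$ for $Y\notin\{\mathsf B,X\}$. By Definition 3, $\partial_Xz^X=\partial_{\mathsf B}a^X$, and $z^X$ has status $0$ in every other mode.

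Now add the belief rules $z^X\Rightarrow z$. By conversion, $\partial_Xz=\partial_{\mathsf B}a^X$ in the given modes, and $z$ has status $0$ in the others. The switch is $z\Rightarrow q$, whose applicability for any mode $X$ is $\partial_Xz$. ∎

**Proof of Theorem 2.** Keep the facts and the belief rules. For each other rule $r$, the values $\mathrm{app}_X(r,q)$ are computed by a circuit of size linear in $r$, since successive positions share their prefix conjunctions. Using Lemma 1, replace $r$ by one switch $r_q$ for each $q$ in its head, with
$$\mathrm{app}_X(r_q,q)=\mathrm{app}_X(r,q)\quad\text{for all }X.$$
For a belief rule put $r_q=r$. The new priorities are $t_q>s_{{\sim}q}$ whenever $t>s$, $t\in R[q]$ and $s\in R[{\sim}q]$.

An addition does not mention the fresh atoms, so their statuses are defined acyclically from the others. Substitute these definitions. Equations (1) and (2) refer to rules only through applicability and through priorities between rules for complementary literals. We therefore recover exactly the equations of $D+E$.

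The facts and rules have size $O(S)$. If $\ell_r$ is the length of the head of $r$, then by Cauchy–Schwarz the number of new priorities is at most

$$\sum_{t>s}\min(\ell_t,\ell_s)\le\sum_{t>s}\sqrt{\ell_t\ell_s}\le\sqrt P\,\Big(\sum_{t,s\in R}\ell_t\ell_s\Big)^{1/2}\le S\sqrt P.\qquad∎$$

**Proof of Theorem 6.** A *chain literal* is a literal whose atom occurs in the head of an outcome rule. Its belief and obligation statuses are $1$ or $0$, according to whether the corresponding fact is present.

Fix $X\in\{\mathsf I,\mathsf{SI}\}$. Call a chain literal $c$ *blocked* if $Y{\sim}c$ is a fact for some $Y\rhd X$. If $c$ is blocked, then $\partial_Xc=0$ and $\mathrm{pass}_X(c)=1$. Otherwise $\mathrm{pass}_X(c)=0$. Hence $\mathrm{app}_X(r,c)$ equals $\mathrm{body}(r)$ if all literals before $c$ are blocked, and equals $0$ otherwise.

Let $\mathrm{first}(t)$ be the first unblocked literal of $t$, or a null symbol if there is none. For a chain literal $q$, Definition 3 gives $\partial_Xq=\varphi_q$, where

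$$\varphi_q=[q\text{ unblocked}]\wedge\Big(\bigvee_{r\in R[q]}\mathrm{app}_X(r,q)\Big)\wedge\bigwedge_{s\in R[{\sim}q]}\big(\neg\mathrm{app}_X(s,{\sim}q)\vee\beta(s,q)\big)$$

and

$$\beta(s,q)=\bigvee\{\mathrm{body}(t): t\text{ an outcome rule},\ t>s,\ \mathrm{first}(t)=q\}.$$

*A small circuit.* Apart from the values $\beta(s,q)$, these formulas need $O(m)$ gates. The binary codes of all $\mathrm{first}(t)$ need $O(m\log m)$ gates, and all their bits are decided.

For each priority $t>s$ between outcome rules, form a record with key $(s,\mathrm{first}(t))$ and payload $\mathrm{body}(t)$. For each occurrence of a literal ${\sim}q$ in the head of an outcome rule $s$, form a query record with key $(s,q)$ and payload $0$. Sort these $O(m)$ records by key, placing queries last among equal keys. The network of Batcher (1968) does this with $O(m\log^2m)$ comparators, each of $O(\log m)$ gates.

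A swap is implemented by expressions $(\sigma\wedge y)\vee(\neg\sigma\wedge y')$. Since the control bit $\sigma$ is decided, undecided payloads are moved correctly. One pass along the sorted list computes running disjunctions within each block of equal keys, leaving $\beta(s,q)$ in the corresponding query. Undoing the swaps in reverse order returns the queries to their original places. The circuit has $O(m\log^3m)$ gates, and its inputs are belief and obligation statuses.

*Opposite literals.* We claim that $\varphi_q=1$ implies $\varphi_{{\sim}q}=0$. Consider the rules that are applicable at $q$ or not discarded at ${\sim}q$. This set is non-empty, so by acyclicity it has a member $t$ with no superior in the set. Since $\varphi_q=1$, every rule not discarded at ${\sim}q$ has a superior that is applicable at $q$. Thus $t$ is applicable at $q$, and all its superiors in $R[{\sim}q]$ are discarded at ${\sim}q$. Equation (2) gives $\varphi_{{\sim}q}=0$.

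*The theory.* Keep the facts, the belief rules and the priorities among them. Delete the outcome rules. Add the circuits for both values of $X$. For each chain literal $q$, add a switch whose applicability for $X\in\{\mathsf I,\mathsf{SI}\}$ is the corresponding $\varphi_q$.

The switches are discarded for $\mathsf B$ and $\mathsf O$, so the original atoms keep their statuses in these modes. The circuits therefore compute the right values. The new status $\partial_Xq$ of a chain literal is $\varphi_q\wedge\neg\varphi_{{\sim}q}$, which equals $\varphi_q$ by the claim applied to $q$ and ${\sim}q$. For the remaining literals, the equations for $\mathsf I$ and $\mathsf{SI}$ are unchanged and mention only $\mathsf B,\mathsf O,\mathsf I,\mathsf{SI}$. Their statuses are preserved as well. ∎

## Appendix B A lower bound for nested fixpoints

We identify inputs in $\{0,1\}^n$ with subsets of $[n]$. A function *accepts* a set if it has value $1$ on it. A *minterm* is a minimal accepted set.

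**Definition 6 (Two-level system).** A two-level system has finitely many gates, one of which is the output. Each gate is defined as an input bit, a constant, or the conjunction or disjunction of two arguments. An argument is a gate $u$ or a *marked* gate $\bar u$. Cycles are allowed.

Fix an input. Given an assignment $\mathbf x$ to the gates, let $\Psi(\mathbf x)$ be the greatest solution of the equations when marked arguments are read from $\mathbf x$. The value of the system is the least fixpoint of $\Psi$.

Marking every argument gives an ordinary least fixpoint. Marking none gives a greatest fixpoint.

**Theorem 7.** Let $k\ge2$ and $h\ge1$ be integers. Let $W_1,\dots,W_M\subseteq[n]$ each have at least $w$ elements, and suppose that every $k$-element set lies in $W_i$ for at most $h$ indices $i$. Put $b=4k\ln(2nM)$ and assume $w\ge4b^{k+1}$. Let $f(Z)=1$ exactly when some $W_i\subseteq Z$. Then every two-level system computing $f$ has at least

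$$\frac{Mw}{4h\,b^{2k+1}}$$

gates.

We first prepare the approximation. Put

$$\ell=w/b,\qquad \pi=1/(4\ell),\qquad \eta=e^{-b/2}=(2nM)^{-2k}.$$

Note that $\ell\ge4b^k$ and $b\ge4k$. Let $\Gamma\subseteq[n]$ omit each element independently with probability $\pi$. Then

$$\Pr[f(\Gamma)=1]\le Me^{-\pi w}=Me^{-b/4}\le\tfrac14.\tag{4}$$

Call a set *small* if it has fewer than $k$ elements. There are at most $n^k$ small sets. A monotone function $\alpha$ is *closed* if it accepts every small $C$ for which $\Pr[\alpha(\Gamma\cup C)=0]\le\eta$.

If $\alpha$ is not closed, choose a violating $C$, make $\alpha$ accept all supersets of $C$, and repeat. Each step keeps the function below every closed function above $\alpha$. The process therefore ends at the least such function, $\mathrm{cl}(\alpha)$, and $\mathrm{cl}$ is a monotone operator. We shall use two properties.

- **(C1)** Each step changes the value at $\Gamma$ with probability at most $\eta$.
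- **(C2)** If $\mathrm{cl}(\alpha)$ accepts $W$ and $\alpha$ does not, then $\mathrm{cl}(\alpha)$ accepts a small subset of $W$.

For (C1), the value changes only if $C\subseteq\Gamma$ and $\alpha(\Gamma)=0$, in which case $\alpha(\Gamma\cup C)=0$. Property (C2) is immediate from the construction.

**Lemma 8.** Let $1\le d\le k$ and $r\ge1$. Let $K_1,\dots,K_r$ be sets of size at most $\ell$, such that every $d$-element set lies in $K_i$ for fewer than $r/b^d$ indices $i$. Let $\alpha_1,\dots,\alpha_r$ be pairwise comparable closed functions with $\alpha_i(K_i)=1$. Then some $\alpha_i$ accepts a subset of $K_i$ with fewer than $d$ elements.

**Proof.** Among sets of size at most $d$, choose a largest $C$ for which $J=\{i:C\subseteq K_i\}$ has at least $r/b^{|C|}$ members. The empty set qualifies and no $d$-element set does, so $|C|<d$.

For $x\notin C$, let $\mu_x$ be the fraction of indices $i\in J$ with $x\in K_i$. The choice of $C$ gives $\mu_x<1/b$. Also $\sum_x\mu_x\le\ell$.

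If $\Gamma\cup C$ contains no $K_i$ with $i\in J$, then $\Sigma=\sum_{x\notin\Gamma\cup C}\mu_x$ is at least $1$. Using $e^y-1\le2y$ on $[0,1]$, we obtain

$$\mathbb E\,e^{b\Sigma}=\prod_{x\notin C}\big(1+\pi(e^{b\mu_x}-1)\big)\le e^{2b\pi\ell}=e^{b/2}.$$

By Markov's inequality, $\Pr[\Sigma\ge1]\le\eta$.

Let $\alpha_i$ be the largest of the functions indexed by $J$. It accepts every $K_{i'}$ with $i'\in J$, so $\Pr[\alpha_i(\Gamma\cup C)=0]\le\eta$. Being closed, it accepts $C\subseteq K_i$. ∎

**Proof of Theorem 7.** Let the system have $g$ gates. We may assume $g\le Mn$, since otherwise the bound holds.

*Step 1: Unrolling.* Introduce nodes $(v,j)$ for every gate $v$ and $0\le j\le g$. We call them the copies of $v$. The node $(v,0)$ is the constant $1$. The node $(v,j+1)$ has the definition of $v$, with each unmarked argument $u$ replaced by $(u,j)$ and each $\bar u$ by $(u,g)$. Write $\Phi_\nu$ for the definition of node $\nu$.

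Iteration from the top reaches a greatest fixpoint within $g$ steps. The solutions of the unrolled system therefore correspond, through their last layer and preserving order, to the fixpoints of $\Psi$. In the least solution, the last copy of the output gate computes $f$. Call this node $o$.

*Step 2: Approximation.* Define monotone functions by $\alpha^0_\nu=0$ and $\alpha^{e+1}_\nu=\mathrm{cl}(\Phi_\nu(\alpha^e))$. This sequence increases to a limit satisfying $\alpha_\nu=\mathrm{cl}(\Phi_\nu(\alpha))$.

Since $\alpha_\nu\ge\Phi_\nu(\alpha)$ for every node, we have $\alpha_o\ge f$. Induction on $j$ gives $\alpha_{(v,j+1)}\le\alpha_{(v,j)}$. In particular, the functions at the copies of one gate are pairwise comparable.

Because the sequence increases, we can obtain $\alpha_\nu^{e+1}$ by closing $\alpha^e_\nu\vee\Phi_\nu(\alpha^e)$. Done this way, each small set is added at most once at each node over the whole iteration. By (C1), the probability that any closure step changes a value at $\Gamma$ is at most

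$$g(g+1)\,n^k\eta\le2M^2n^{k+2}(2nM)^{-2k}\le\tfrac18.$$

If no step does so, the iteration at $\Gamma$ is the ordinary iteration to the least solution. With (4), this gives $\Pr[\alpha_o(\Gamma)=1]\le3/8$.

A set of size at most $\ell$ lies in $\Gamma$ with probability at least $1-\pi\ell=3/4$. Hence $\alpha_o$ accepts no set of size at most $\ell$.

*Step 3: What one gate can contribute.* Suppose that $\alpha_\nu$ accepts $W_i$. The *$i$-width* of $\nu$ is the least size of a subset of $W_i$ accepted by $\alpha_\nu$. Call $\nu$ *narrow* for $i$ if this width is less than $k$, *medium* if it lies in $[k,\ell]$, and *wide* if it exceeds $\ell$. By Step 2, $o$ is wide for every $i$.

We claim that every gate $v$ has the following two properties.

**(a)** There are at most $hb^k$ indices $i$ for which some copy of $v$ is medium.

Otherwise, for each of $r>hb^k$ such indices, choose a medium copy and a set $K_i\subseteq W_i$ of size at most $\ell$ that it accepts. Each $k$-element set lies in at most $h<r/b^k$ of these sets. Lemma 8 with $d=k$ shows that one of the chosen copies is narrow for its index, a contradiction.

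**(b)** The union of the small minterms of all copies of $v$ has at most $b^k$ elements.

Fix $1\le d<k$. If there were more than $b^d$ distinct such minterms of size $d$, Lemma 8 would show that one of them is not minimal. The union therefore has size at most $\sum_{d=1}^{k-1}d\,b^d\le2kb^{k-1}\le b^k$.

*Step 4: What one term requires.* Fix $i$. For a node accepting $W_i$, define its *time* as the least $e$ with $\alpha^e_\nu(W_i)=1$.

If such a node is not narrow, then (C2) gives $\Phi_\nu(\alpha^{e-1})(W_i)=1$ at its time $e$. It is not an input bit or a constant, as it would then be narrow. So it is either a conjunction whose arguments both accept $W_i$ at earlier times, or a disjunction with at least one such argument. Call both arguments in the first case, and one such argument in the second, its *supports*.

Choose a wide node $\nu_0$ of least time. Follow supports from $\nu_0$, stopping at narrow nodes. Times decrease along the way, so this process terminates, and every node visited other than $\nu_0$ is medium or narrow.

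At each narrow node reached, choose a small minterm contained in $W_i$. Let $C$ be the union of these minterms. Since $\alpha_\nu\ge\Phi_\nu(\alpha)$, induction on time shows that every visited node accepts $C$. As $\nu_0$ is wide, $|C|>\ell$.

Let $m_i$ be the number of gates with a copy that is medium for $i$. Each narrow node reached is a copy of an argument of one of these gates, or of the gate of $\nu_0$. The narrow nodes are thus copies of at most $2(m_i+1)$ gates. By (b),

$$\ell<|C|\le2(m_i+1)b^k.$$

Since $\ell\ge4b^k$, it follows that $m_i\ge\ell/(4b^k)$. Summing over $i$ and applying (a),

$$g\,hb^k\ge\sum_{i=1}^Mm_i\ge\frac{M\ell}{4b^k}.$$

Substituting $\ell=w/b$ proves the theorem. ∎

## Appendix C Proofs of the lower bounds in Section 4

For the sets of Section 4.3, put $W_{ij}=V_i\cap H_j$. Define

$$f(Z)=[\text{some }W_{ij}\subseteq Z],\qquad f^*(Z)=[Z\text{ meets every }W_{ij}].$$

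**Lemma 9.** Fix $c\ge1$. For all sufficiently large $n$ and $1\le L\le n^c$, the sets can be chosen so that all $W_{ij}$ are non-empty and the following holds. Every two-level system for $f$, and every monotone least-fixpoint system for $f^*$, has at least $n^2L\exp(-O(\sqrt{\ln n\ln\ln n}))$ gates. The implied constant depends only on $c$.

**Proof.** Put $N=\max(n,L)$, $k=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ and $\rho=N^{-2/k}$. Place each element of $[n]$ in each $V_i$ and each $H_j$ independently with probability $\rho$.

The probability that some $k$ of the $V_i$ have $k$ common elements is at most
$$\binom Nk^2\rho^{k^2}\le\frac1{(k!)^2}\le\frac14.$$
The same holds for the $H_j$.

Each $|W_{ij}|$ is binomial with mean $n\rho^2\ge n^{1-4c/k}$, which is at least $\sqrt n$ for large $n$. By the Chernoff bound, some $|W_{ij}|$ falls below $w=n\rho^2/2$ with probability at most $nLe^{-\sqrt n/8}=o(1)$.

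Choose sets avoiding all three events. Every $k$-element set then lies in fewer than $k^2$ of the $W_{ij}$. Apply Theorem 7 with $M=nL$ and $h=k^2$. Here $b=O(\ln^2n)$, so both $b^{2k+1}$ and $\rho^{-2}$ are $\exp(O(\sqrt{\ln n\ln\ln n}))$. In particular $w\ge4b^{k+1}$ for large $n$, and the bound for $f$ follows.

Finally, $f^*(Z)=1-f([n]\setminus Z)$. Exchanging $\wedge$ with $\vee$ and $0$ with $1$ turns a least-fixpoint system for $f^*$ into a greatest-fixpoint system for $f$ of the same size. ∎

**Lemma 10.** Suppose that all $W_{ij}$ are non-empty. For every $Z\subseteq[n]$:

1. In both theories with $Z$ added, the statuses $\partial_{\mathsf B}x_a$, $\partial_{\mathsf B}\neg x_a$, $\partial_{\mathsf I}\neg x_a$, $\partial_{\mathsf{SI}}\neg x_a$ are $1,0,0,0$ if $a\in Z$. They are all $\bot$ otherwise.
2. In $D_{\mathsf U}+Z$, some $\partial_{\mathsf D}\neg q_j$ equals $1$ if and only if $f(Z)=1$.
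3. In $D_{\mathsf U}+Z$, $\partial_{\mathsf G}p=1$ if and only if $f(Z)=1$.
4. In $D_{\mathsf O}+Z$, $\partial_{\mathsf O}p_L=1$ if and only if $f^*(Z)=1$.

**Proof.** *Part 1.* If $a\in Z$, the values follow from the first two sentences of Definition 3. Otherwise the equations for $x_a$ and $\neg x_a$ mention only statuses of these two literals, and assigning $\bot$ to all of them is a fixpoint.

*Part 2.* In $D_{\mathsf U}+Z$, $\mathrm{body}(t_a)$ is $0$ for $a\in Z$ and $\bot$ otherwise. Each $s_i$ is applicable for $\mathsf D$ at every position. Its superiors in $R[q_j]$ are the $t_a$ with $a\in W_{ij}$. By (1), $\partial_{\mathsf D}\neg q_j=1$ exactly when $W_{ij}\subseteq Z$ for some $i$.

*Part 3.* The rule $r_j$ is applicable for $\mathsf G$ at $q_j$ and has no superior. Thus $\partial_{\mathsf G}\neg q_j=0$ for every $j$, and every $s_i$ is applicable for $\mathsf G$ at every position. Equation (2) becomes

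$$\partial_{\mathsf G}q_j=\bigwedge_i\bigvee_{a\in W_{ij}}\mathrm{app}_{\mathsf G}(t_a,q_j).$$

No $\mathrm{body}(t_a)$ equals $1$, so no $\partial_{\mathsf G}q_j$ equals $1$. Hence no $\mathrm{pass}_{\mathsf G}(q_j)$ equals $0$, and $\mathrm{app}_{\mathsf G}(t_a,q_j)=0$ exactly when $a\in Z$. It follows that $\partial_{\mathsf G}q_j=0$ exactly when $W_{ij}\subseteq Z$ for some $i$. The claim follows from $\partial_{\mathsf G}p=\bigvee_j\neg\partial_{\mathsf G}q_j$.

*Part 4.* In $D_{\mathsf O}+Z$, $\mathrm{body}(t_a)$ is $1$ for $a\in Z$ and $\bot$ otherwise. The literals $q_j,p_j$ and their complements have belief status $0$.

Suppose that $Z$ meets every $W_{ij}$. We prove $\partial_{\mathsf O}q_j=\partial_{\mathsf O}p_j=1$ by induction on $j$. The earlier elements of the chains $C_a$ are violated obligations, so every $t_a$ with $a\in Z\cap H_j$ is applicable at $q_j$. Each $s_i$ has a superior among these rules, giving $\partial_{\mathsf O}q_j=1$. Then $r_j$ is discarded and the same rules are applicable at $p_j$, giving $\partial_{\mathsf O}p_j=1$.

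Conversely, suppose that $Z\cap W_{ij}=\emptyset$. Consider the following events in the fixpoint iteration:

$$\partial_{\mathsf O}q_{j'}=1\ \ (j'\ge j),\qquad \partial_{\mathsf O}p_{j'}=1\ \ (j'\ge j),\qquad \partial_{\mathsf O}\neg q_{j'}=0\ \ (j'>j).$$

Until one of them occurs, no $t_a$ is applicable at any $q_{j'}$ with $j'>j$, because $p_j$ precedes that position. Nor is $s_i$ discarded at any $\neg q_{j'}$ with $j'\ge j$, because only literals $\neg q_{j''}$ with $j''>j'$ precede that position. We check that no event can occur first.

- For $j'>j$, the literal $q_{j'}$ has no applicable rule.
- For $j'>j$, the literal $\neg q_{j'}$ has a rule that is not discarded, and no applicable attacker.
- For $j'\ge j$, proving $p_{j'}$ requires $r_{j'}$ to be discarded, since it has no superior. This requires $\partial_{\mathsf O}q_{j'}=1$ earlier.
- Proving $q_j$ requires an applicable superior of $s_i$ in $R[q_j]$. All of these have $a\in W_{ij}$, so their bodies are undecided.

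None of the events occurs. In particular, $\partial_{\mathsf O}p_L\ne1$. ∎

**Proof of Theorem 3.** Choose the sets by Lemma 9, and let $D'$ be a chain-free theory as in the statement.

Write the equations of $D'$, including those for the atoms of $D$, as a cyclic circuit. This takes $O(\|D'\|+n+L)$ binary gates. Indeed, each priority concerns at most one pair of complementary literals, and the last disjunction in (2) is computed once for each literal and mode.

Replace each wire by two Boolean wires, meaning "has value $1$" and "has value $0$". Negation exchanges the two wires, while conjunction and disjunction each become one $\wedge$ gate and one $\vee$ gate. We obtain a monotone least-fixpoint system of the same order of size.

Adding the fact $x_a$ alters only the equations of the four statuses listed in Lemma 10(1). Since $D'$ preserves $\mathsf B,\mathsf I$ and $\mathsf{SI}$, these statuses have the same values in $D'+Z$ as in $D+Z$. Each of their eight wires thus has either the constant value $0$ or the value $[a\in Z]$. Replace the wires by these values. This leaves the least fixpoint unchanged, and gives one monotone system, independent of $Z$, with input bits $[a\in Z]$.

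Now $D'$ also preserves $X$. By Lemma 10, this system computes $f$ when $X=\mathsf G$, and $f^*$ when $X=\mathsf O$. When $X=\mathsf D$, it computes $f$ after the addition of at most $L$ disjunction gates. Lemma 9 gives (3), since the term $O(n+L)$ is negligible. ∎

**Proof of Corollary 4.** The upper bounds are Theorem 2. For the first lower bound, take
$$n=\lfloor\min(\sqrt P,\,S/15)\rfloor,\qquad L=\lfloor S/(15n)\rfloor.$$
Then $n=\Theta(\sqrt P)$, $nL=\Theta(S)$, and $1\le L\le n^{3/\varepsilon}$ for large $S$. Theorem 3 applies. For the second lower bound, take $L=n=\lfloor\sqrt m/4\rfloor$, so that the hard theories have size at most $16n^2\le m$. ∎

**Proof of Theorem 5.** The well-founded model is the least fixpoint of the following operator on partial interpretations $I$ (Van Gelder et al. 1991). It makes true the heads of rules whose bodies are true in $I$, and makes false the greatest unfounded set with respect to $I$.

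Give each atom $y$ gates $T_y$ and $F_y$. For a rule $r$, let $r^+$ and $r^-$ be the atoms in its positive and negative premises. With $r$ ranging over the rules for $y$, put

$$T_y=\bigvee_r\Big(\bigwedge_{z\in r^+}\bar T_z\wedge\bigwedge_{z\in r^-}\bar F_z\Big),\qquad F_y=\bigwedge_r\Big(\bigvee_{z\in r^+}(F_z\vee\bar F_z)\vee\bigvee_{z\in r^-}\bar T_z\Big).$$

Expand these formulas into binary gates, leaving the intermediate gates unmarked. When marked arguments are read from $I$, the greatest solution of the second group of equations is the greatest unfounded set. Hence $\Psi$ is the operator just described, and the system has size linear in the program.

In $\Pi_Z$, the atom $x_a$ is true for $a\in Z$ and undefined otherwise. We may therefore set $T_{x_a}=[a\in Z]$ and $F_{x_a}=0$. By the hypothesis and Lemma 10(3), the gate $T_p$ then computes $f$. Lemma 9 completes the proof. ∎
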